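# How Many Iterations Does Exact Label Propagation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation gives each node of a graph the label with the highest score. Fujiwara and Irie compute these labels exactly by tightening bounds on the scores until they separate. They observe that this takes far fewer than $n$ iterations, where $n$ is the number of nodes. This paper asks how many it can take. On unweighted graphs of maximum degree $\Delta$, the worst case is $\Omega(n\Delta)$ iterations, even with two labels, no ties, and any fixed rational damping parameter. It can therefore be quadratic in $n$. The bound is tight up to a factor $\log\Delta$ when $n$ is large relative to $\Delta$, and it extends to a communication bound for all exact methods. In contrast, randomly drawn initial labels reduce the count to $O(\log n)$, with high probability, on every connected graph with bounded degree and bounded weight ratio.

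## 1. Introduction

Graph-based semi-supervised learning infers missing labels from the similarities among data points. In the label propagation framework of Zhou et al. (2003), each label diffuses from its labeled points, and each node takes the label with the highest limiting score. The scores solve a linear system, which is usually solved only approximately.

Fujiwara and Irie (2014) pointed out that exact labels do not require exact scores. Their algorithm keeps a lower and an upper bound on each score and stops once every winner is certain. For $c$ labels on a sparse graph it takes $O(cnt)$ time, where $t$ is the number of iterations. They report $t\ll n$ in experiments but do not bound $t$.

A path with one labeled point at each end needs $\Omega(n)$ iterations, and one might expect this to be nearly the worst case. After $n$ iterations every node has heard from every other, and the conjugate gradient method in exact arithmetic would have finished. Moreover, the error shrinks by a fixed factor per iteration, and the inverse of the underlying integer matrix has entries of only $O(n\log\Delta)$ bits.

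In this paper, we show that this expectation is wrong. There are unweighted graphs without ties that need $\Omega(n\Delta)$ iterations, at least the order of the number of edges (Theorem 1). The propagated scores themselves favor the wrong label for almost all of this time. The cause is the square roots in the normalization of the adjacency matrix. We prove an upper bound that matches up to $\log\Delta$ for large $n$ (Theorem 2). We also prove that random initial labels remove the difficulty on bounded-degree graphs (Theorem 3). Finally, on our hard graphs, every exact method must move $\Omega(n\Delta)$ bits across two edges (Theorem 4).

Related questions have been studied for ranking. Wills and Ipsen (2009) certify PageRank orderings from approximate scores. Peserico and Pretto (2012) show that HITS can converge slowly in rank, but there the scores also converge slowly. Bressan et al. (2016) show that ranking a few nodes may require exploring almost the whole graph. Jung (2018) uses a chain graph to bound the convergence rate of a total-variation variant of label propagation. We know of no earlier superlinear lower bound for the present problem.

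The closest work on the arithmetic side is that of Eisenbrand et al. (2023). They bound nonzero sums of square roots from below using Schmidt's subspace theorem, and our upper bound is a direct application. They also obtain small sums by pigeonholing over freely chosen coefficients. Our coefficients are entries of an inverse matrix and cannot be chosen freely. Showing that they take enough distinct values is the main step of this paper.

Section 2 reviews the algorithm. Section 3 presents the analysis, and Section 4 concludes.

## 2. Preliminary

Table 1 lists the main symbols. Logarithms are to base 2.

*Table 1. Main symbols.*

| Symbol | Definition |
|---|---|
| $n$, $c$ | Numbers of nodes and labels |
| $\Delta$ | Bound on the number of neighbors of a node |
| $\alpha$ | Damping parameter, $0<\alpha<1$ |
| $\mathbf W$, $\mathbf D$, $\mathbf S$ | Adjacency, degree, and normalized adjacency matrices |
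| $\mathbf y_i$, $\mathbf f_i$ | Initial labels and optimal scores for label $l_i$ |
| $\gamma$ | Smallest winning margin |
| $T$ | Number of iterations |

The graph is undirected, has nonnegative weights, and has no isolated nodes. Let $\mathbf S=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$, so that $\|\mathbf S\|_2=1$. Let $\mathbf y_i$ be the indicator vector of the nodes initially labeled $l_i$. The optimal scores $f(x|l_i)$ are the entries of

$$\mathbf f_i=(1-\alpha)(\mathbf I-\alpha\mathbf S)^{-1}\mathbf y_i=(1-\alpha)\sum_{\tau\ge0}\alpha^\tau\mathbf S^\tau\mathbf y_i. \tag{1}$$

The *propagation score* is $p_t(x|l_i)=(\mathbf S^t\mathbf y_i)(x)$. The *partial score* is $s_t(x|l)=(1-\alpha)\sum_{\tau\le t}\alpha^\tau p_\tau(x|l)$. The partial scores are the iterates of the power method started from zero. The bounds of Fujiwara and Irie are

$$\underline f_t(x|l)=s_t(x|l)+(1-\alpha)\sum_{\tau\ge1}\alpha^{t+\tau}\underline\sigma^{\,\tau}\underline p_t(l), \tag{2}$$

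$$\overline f_t(x|l)=s_t(x|l)+\alpha^{t+1}\Big(p_t(x|l)+\frac{n\delta_t\overline S(x)}{1-\alpha}\Big). \tag{3}$$

Here $\underline\sigma$ is the smallest row sum of $\mathbf S$, $\overline S(x)$ is the largest entry of row $x$, and $\underline p_t(l)=\min_xp_t(x|l)$. Also, $\delta_0=n$ and $\delta_t=\sum_x\max\{p_t(x|l)-p_{t-1}(x|l),0\}$. Their Lemmas 2, 3 and 6 state that $p_{t+\tau}(x|l)\ge\underline\sigma^{\,\tau}\underline p_t(l)$ and $\underline f_t\le f\le\overline f_t$.

**Definition 1 (Iterations and margin)** *$T$ is the first $t$ at which every node has a label whose lower bound exceeds the upper bounds of all other labels. The margin $\gamma$ is the minimum, over all nodes, of the highest optimal score minus the second highest.*

For two labels, their algorithm stops exactly at iteration $T$. For more labels it may also stop updating some labels early; we count iterations with all labels updated. A tie gives $\gamma=0$ and $T=\infty$, so our worst-case results concern instances with $\gamma>0$.

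## 3. Proposed analysis

Section 3.1 gives an overview, and Section 3.2 relates $T$ to the margin. Sections 3.3 and 3.4 construct the hard graphs, and Section 3.5 treats random labels. Section 3.6 proves the main theorems. Section 3.7 extends the lower bound to other methods and to $k$-NN graphs.

### 3.1. Ideas

On an unweighted graph, a difference of scores is, up to a simple factor, an integer combination of square roots of degrees. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). One score can therefore record many rational numbers at once.

We use this to construct $2^{\Omega(n\Delta)}$ half-graphs that send pairwise different scores to a central node. Two of these scores are within $2^{-\Omega(n\Delta)}$ of each other, and we give the two halves opposite labels. To prove the scores distinct, we show that a single solution vector retains a constant fraction of the information in a random dense graph.

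For random labels, a union bound requires each node to be nearly tied with probability $o(1/n)$. One application of a Littlewood–Offord inequality gives at best order $n^{-1/2}$. We multiply estimates from several scales, and damping separates the scales enough to push the exponent past one.

### 3.2. Margins

We first show that a large margin forces early termination.

**Lemma 1 (Margin and iterations)** *If $\gamma>0$, then*
$$T\le\Big\lceil\log\frac{4n^2}{(1-\alpha)\gamma}\Big/\log\frac1\alpha\Big\rceil .$$

**Proof** Since $\|\mathbf S^t\mathbf y_i\|_2\le\sqrt n$, we have $p_t(x|l)\le\sqrt n$ and $\delta_t\le n$. Also $\overline S(x)\le1$. Thus $\overline f_t-\underline f_t\le2n^2\alpha^{t+1}/(1-\alpha)$. At the stated iteration this is less than $\gamma/2$, so the bounds separate at every node. □

From here through Section 3.4, graphs are unweighted and $\alpha=a/q$ is a fixed fraction in lowest terms. Constants may depend on $\alpha$. With the integer matrix $\mathbf A=q\mathbf D-a\mathbf W$, Equation (1) becomes

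$$\mathbf f_i=(q-a)\mathbf D^{1/2}\mathbf A^{-1}\mathbf D^{1/2}\mathbf y_i. \tag{4}$$

**Lemma 2 (Smallest margin)** *If $\gamma>0$ and $\Delta\ge2$, then $\log(1/\gamma)\le O(n\Delta\log\Delta)+C(\Delta)$, where $C(\Delta)$ depends only on $\Delta$. If all labeled nodes also have the same degree, then $\gamma\ge(q\Delta)^{-n}$.*

**Proof** We have $\mathbf A\succeq(q-a)\mathbf D\succeq\mathbf I$, so the entries of $\mathbf A^{-1}$ have absolute value at most 1. Hadamard's inequality gives $\det\mathbf A\le(q\Delta)^n$. By (4), a difference of two scores at $x$ equals
$$\frac{(q-a)\sqrt{D_{xx}}}{\det\mathbf A}\sum_{d=1}^{\Delta}h_d\sqrt d$$
for integers $h_d$ with $|h_d|\le n(q\Delta)^n$. By Theorem 8 of Eisenbrand et al. (2023), a nonzero sum of this form has absolute value at least $(\Delta\max_d|h_d|)^{-2\Delta}$ times a positive constant depending only on $\Delta$. This proves the first claim. In the second case only one $h_d$ is nonzero, so the sum has absolute value at least 1. □

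### 3.3. Signed blocks

Let $b$ be a sufficiently large integer. Fix distinct squarefree integers $d_1,\dots,d_b$ in $(2b,C_0b]$ that are coprime to $a$, and are even if $a$ is odd. They exist for a constant $C_0\ge3$, because the squarefree integers coprime to $2a$ have positive density.

**Definition 2 (Block)** *A block of size $m\le b$ is a pair $(\mathbf B,\mathbf v)$. Here $\mathbf B$ is a symmetric $m\times m$ matrix with zero diagonal and $\pm1$ entries elsewhere, and $\mathbf v\in\{\pm1\}^m$. The matrix and the response of the block are*
$$\mathbf M=q\,\mathrm{diag}(d_1,\dots,d_m)-a\mathbf B,\qquad\boldsymbol\xi=\mathbf M^{-1}\mathbf v.$$

By Gershgorin's theorem, the eigenvalues of $\mathbf M$ are at least $qb$. Its absolute row sums are at most $(C_0+1)qb\le b^{3/2}$. Hence

$$b^m\le\det\mathbf M\le b^{2b},\qquad\|\boldsymbol\xi\|_\infty\le1,\qquad0<\mathbf v^T\boldsymbol\xi\le1/q. \tag{5}$$

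Let $\mathrm{den}(\boldsymbol\xi)$ be the least common denominator of the entries of $\boldsymbol\xi$. We first show that it is often large. Nguyen and Wood (2022) prove much finer results on invariant factors for i.i.d. symmetric matrices and random Laplacians. Our diagonal is prescribed and our entries are constant modulo 2, so we argue directly. We expose one row and column at a time, as in Costello et al. (2006), and use a counting observation of Odlyzko (1988).

**Lemma 3 (Large denominator)** *For some $m\le b$, a uniformly random block of size $m$ has $\mathrm{den}(\boldsymbol\xi)\ge b^{b/10}$ with probability at least $1/100$.*

**Proof** Let $\mathbf M_m$ be the leading $m\times m$ submatrix of the matrix of a random block of size $b$. Then $\mathbf M_{m+1}$ borders $\mathbf M_m$ by $-a\mathbf v$, where $\mathbf v$ is a fresh uniform sign vector.

For a power $P=\pi^j$ of a prime $\pi$, with $j\ge1$, define
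$$K_m=\{\mathbf w\in\mathbb Z^m:\mathbf M_m\mathbf w\equiv\mathbf 0\pmod P\}.$$
Let $V_m$ be the image of $K_m$ in $\mathbb F_\pi^m$, and let $r_m=\dim V_m$, with $r_0=0$. By the Smith normal form, $r_m$ is the number of invariant factors of $\mathbf M_m$ divisible by $P$. If $\pi\mid a$, then $\mathbf M_m$ is invertible modulo $\pi$, and all $r_m$ are zero. For $\pi\nmid a$ we establish three facts.

*(i) Given $\mathbf M_m$, the probability that $\mathbf v\perp V_m$ is at most $2^{-r_m}$.* For odd $\pi$, some $m-r_m$ coordinates determine a vector of $V_m^\perp$, so this space contains at most $2^{m-r_m}$ sign vectors. For $\pi=2$, we have $\mathbf M_m\equiv\mathbf 1\mathbf 1^T+\mathbf I$. A nonzero $\mathbf w\in V_m$ then satisfies $\mathbf w=(\mathbf 1^T\mathbf w)\mathbf 1$. Hence $\mathbf v^T\mathbf w=\mathbf 1^T\mathbf w=1$ for every $\mathbf v$.

*(ii) We always have $r_{m+1}\le r_m+1$.* The group $K_{m+1}$ is generated by one vector together with its elements of the form $(\mathbf w,0)$. These elements have $\mathbf w\in K_m$.

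*(iii) If $\mathbf v\not\perp V_m$, then $r_{m+1}\le r_m-1$.* Take $\mathbf w_0\in K_m$ with $\pi\nmid\mathbf w_0^T\mathbf v$. Every $(\mathbf w,s)\in K_{m+1}$ satisfies $\mathbf M_m\mathbf w\equiv as\mathbf v\pmod P$. Multiplying by $\mathbf w_0^T$ gives $s\equiv0\pmod P$. Thus $\mathbf w\in K_m$, and the last row gives $\pi\mid\mathbf v^T\mathbf w$. So $V_{m+1}\subseteq(V_m\cap\mathbf v^\perp)\times\{0\}$.

When $r_m=r\ge1$, these facts give
$$\mathbb E[r_{m+1}^2\mid\mathbf M_m]\le(r-1)^2+4r2^{-r}\le r^2-2r+3.$$
When $r_m=0$, we have $r_{m+1}\le1$. For every $P$, therefore,

$$\mathbb E[r_{m+1}^2-r_m^2]\le-2\,\mathbb E r_m+3\Pr[r_m\ge1]+\Pr[r_{m+1}\ge1]. \tag{6}$$

Let $N_m$ be the largest invariant factor of $\mathbf M_m$. Summing over all prime powers $P$ gives
$$\sum_Pr_m\log\pi=\log\det\mathbf M_m\ge m\log b,\qquad\sum_{P:\,r_m\ge1}\log\pi=\log N_m.$$
Multiply (6) by $\log\pi$, and sum over $P$ and over $0\le m<b$. The left side telescopes to a nonnegative number, so
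$$4\sum_{m=1}^b\mathbb E\log N_m\ge b(b-1)\log b.$$
Choose $m$ with $\mathbb E\log N_m\ge\frac14(b-1)\log b$.

Let $\boldsymbol\xi=\mathbf M_m^{-1}\mathbf v$ for a fresh $\mathbf v$. Since $\mathrm{den}(\boldsymbol\xi)\mathbf v\in\mathbf M_m\mathbb Z^m$, every $\mathbf w\in K_m$ satisfies $P\mid\mathrm{den}(\boldsymbol\xi)\,\mathbf w^T\mathbf v$. By (i), each prime power dividing $N_m$ divides $\mathrm{den}(\boldsymbol\xi)$ with conditional probability at least $1/2$. Hence $\mathbb E\log\mathrm{den}(\boldsymbol\xi)\ge\frac18(b-1)\log b$. We always have $\log\mathrm{den}(\boldsymbol\xi)\le2b\log b$. The required probability is thus at least $(\frac{b-1}8-\frac b{10})/(2b)\ge1/100$. □

A response with a large denominator determines many of the signs in its block, so there must be many responses.

**Lemma 4 (Many responses)** *There is a set $\mathbb B$ of at least $2^{b^2/2000}$ blocks with pairwise different responses, all having the same size $m$, the same $\det\mathbf M$, and the same $\mathbf v^T\boldsymbol\xi$.*

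**Proof** Take $m$ from Lemma 3, and fix a response $\boldsymbol\xi$ with $\mathrm{den}(\boldsymbol\xi)\ge b^{b/10}$. Call an index set *dissociated* if no nontrivial $\{0,\pm1\}$-combination of the corresponding entries of $\boldsymbol\xi$ is zero. Let $R$ be a maximal dissociated set, and let $r=|R|$.

By maximality, $\boldsymbol\xi=\mathbf Z\boldsymbol\xi_R$ for an $m\times r$ matrix $\mathbf Z$ with entries in $\{0,\pm1\}$, whose rows in $R$ form the identity. Thus $(\mathbf{MZ})\boldsymbol\xi_R=\mathbf v$. The integer matrix $\mathbf{MZ}$ has rank $r$ and entries of absolute value at most $b^{3/2}$. Cramer's rule and Hadamard's inequality, applied to $r$ independent rows, give $\mathrm{den}(\boldsymbol\xi)\le(\sqrt r\,b^{3/2})^r\le b^{2r}$. Hence $r\ge b/20$.

Let $s=\lfloor b/40\rfloor$, and fix $R'\subset R$ of size $s$. We bound the probability that a random block has this particular response. Condition on $\mathbf v$ and on all signs except those between $R'$ and its complement. For each $i\notin R'$, row $i$ of $\mathbf M\boldsymbol\xi=\mathbf v$ determines $\sum_{j\in R'}B_{ij}\xi_j$. Since $R'$ is dissociated, this sum determines all $s$ signs in it. The probability is therefore at most $2^{-s(m-s)}\le2^{-s^2}$.

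By Lemma 3, there are at least $2^{s^2}/100$ different responses. Keep one block for each. By (5), both $\det\mathbf M$ and $(\det\mathbf M)\mathbf v^T\boldsymbol\xi$ are integers in $[1,b^{2b}]$. Some pair of values is shared by at least $2^{s^2}/(100b^{4b})\ge2^{b^2/2000}$ of these blocks. □

### 3.4. Hard graphs

We hang blocks from a path and remove the signs with a 2-lift (see Bilu & Linial, 2006).

**Definition 3 (Hard graph)** *For sequences $\omega,\omega'\in\mathbb B^h$, the labeled graph $G(\omega,\omega')$ is built as follows.*

1. **Signed graph $H$.** Take a path $z_{-3bh},\dots,z_{3bh}$ with positive edges. For $1\le i\le h$, attach block $\omega_i=(\mathbf B,\mathbf v)$ at $z_{3bi}$: add a complete graph on $m$ nodes with signs $\mathbf B$, and join its $j$-th node to $z_{3bi}$ with sign $v_j$. Attach $\omega'_i$ at $z_{-3bi}$ in the same way. The *target degree* is $d_j$ for the $j$-th node of a block, 2 for $z_0$, and $3b$ for other path nodes. The side with positive indices is the *right* side.
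2. **Lift.** Replace each node $u$ by $u^+$ and $u^-$. A positive edge $uw$ becomes $u^+w^+$ and $u^-w^-$. A negative edge becomes $u^+w^-$ and $u^-w^+$.
3. **Padding.** Each node of $H$ other than $z_0$ falls short of its target degree by a deficit between 1 and $C_0b$. Split the right side of $H$ into $4h$ groups of at most $b$ nodes, independently of $\omega$. Give each group as many new padding nodes as its largest deficit. If $u$ has deficit $e$, join both $u^+$ and $u^-$ to the first $e$ padding nodes of its group. Mirror this on the left.
4. **Stars.** Join a new *center* to the first padding node in the group of $z_1$. Give it degree $4a^2q^2$ by adding new neighbors. Mark $2q^2$ of these new neighbors, and join two unmarked ones by an edge. Mirror this on the left.
5. **Labels.** Give $l_1$ to the right marked leaves and to $u^+$ for every right block node $u$. Give $l_2$ to the right center and to $u^+$ for every left block node $u$.

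The graph is simple and connected. Deleting $z_0^\pm$ leaves two connected sides. For a constant $C_1$, there are at most $C_1hb$ nodes and all degrees are at most $C_1b$.

Given $n\ge\Delta\ge\Delta_0$, where $\Delta_0$ is a large constant, set $b=\lfloor\Delta/C_1\rfloor$ and $h=\lfloor n/\Delta\rfloor$. The graph then has at most $n$ nodes and degrees at most $\Delta$, and $hb^2=\Omega(n\Delta)$. Write $x=z_0^+$.

Swapping every $u^+$ with $u^-$, while fixing the padding nodes and stars, is an automorphism. Call a vector *even* if the swap preserves it, and *odd* if the swap negates it. The matrix $\mathbf S$ preserves both classes.

Let $\boldsymbol\chi$ be the indicator of the right marked leaves. The vector $(\mathbf I-\alpha\mathbf S)\boldsymbol\chi$ equals 1 on these leaves, $-\alpha\cdot2q^2/(2aq)=-1$ on the right center, and 0 elsewhere. Hence

$$\mathbf y_1-\mathbf y_2=\mathbf y_e+\mathbf y_o+(\mathbf I-\alpha\mathbf S)\boldsymbol\chi, \tag{7}$$

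where $\mathbf y_e$ and $\mathbf y_o$ are the even and odd parts of $\mathbf y_1-\mathbf y_2$ restricted to the block nodes. Put $\boldsymbol\varphi=\mathbf A^{-1}\mathbf D^{1/2}(\mathbf y_e+\mathbf y_o)$. By (1) and (4),

$$\mathbf f_1-\mathbf f_2=(q-a)\mathbf D^{1/2}\boldsymbol\varphi+(1-\alpha)\boldsymbol\chi. \tag{8}$$

Thus the labels on the star contribute nothing to the optimal difference at $x$. The next lemma shows that they dominate the late propagation scores there.

**Lemma 5 (Propagation to the central node)** *For all $\tau\ge0$, we have $(\mathbf S^\tau\mathbf y_e)(z_0^\pm)=0$ and $|(\mathbf S^\tau\mathbf y_o)(x)|\le2^{-\tau}\sqrt n$. For $\tau\ge7$, we have $(\mathbf S^\tau\boldsymbol\chi)(x)\ge n^{-9}$.*

**Proof** On even vectors, the action of $\mathbf S$ does not depend on the signs, so it commutes with the left–right mirror. The mirror negates $\mathbf y_e$ and fixes $z_0^\pm$. This proves the first claim.

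Odd vectors vanish on padding nodes and stars. Identify them with vectors on $H$ through their values at the nodes $u^+$. Then $\mathbf S$ acts as the signed adjacency matrix of $H$, normalized by the target degrees. Its absolute row sums are at most

- $b/(2b)$ at block nodes,
- $2/\sqrt{6b}$ at $z_0$, and
- $(b+2)/(\sqrt6\,b)+1/\sqrt{6b}$ at other path nodes.

This symmetric matrix therefore has norm at most $1/2$, which proves the second claim.

Let $u$ be a right marked leaf. There are walks of lengths 4 and 7 from $x$ to $u$; the latter uses the triangle in the star. Each edge contributes a factor of at least $1/\Delta\ge1/n$. Keeping only the eigenvalue 1 in the spectral expansion gives $(\mathbf S^{2j})_{uu}\ge D_{uu}/\mathrm{tr}\,\mathbf D\ge n^{-2}$. One of $\tau-4$ and $\tau-7$ is even, so the third claim follows. □

We now compute the optimal difference at $x$.

**Lemma 6 (Distinct scores)** *There is an injective map $\Phi:\mathbb B^h\to[-1,1]$ such that, in every $G(\omega,\omega')$,*
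$$\varphi(z_0^+)=-\varphi(z_0^-)=\Phi(\omega)-\Phi(\omega').$$

**Proof** We have $\mathbf A^{-1}\mathbf D^{1/2}=q^{-1}\mathbf D^{-1/2}\sum_\tau\alpha^\tau\mathbf S^\tau$. By Lemma 5, only $\mathbf y_o$ contributes to $\varphi(z_0^\pm)$. Let $\mathbf A_H$ be the symmetric matrix by which $\mathbf A$ acts on odd vectors, and let $\boldsymbol\psi$ be column $z_0$ of $\mathbf A_H^{-1}$. Then
$$\varphi(z_0^+)=-\varphi(z_0^-)=\boldsymbol\psi^T\mathbf D^{1/2}\mathbf y_o,$$
with the product taken over $H$. Here $\mathbf y_o$ is $1/2$ on right block nodes, $-1/2$ on left block nodes, and zero elsewhere.

On a block attached at $z$, the equations for $\boldsymbol\psi$ give $\boldsymbol\psi_{\rm block}=a\psi(z)\boldsymbol\xi$. Write $\psi_i=\psi(z_i)$ and $\psi_{\pm(3bh+1)}=0$. Eliminating the blocks leaves
$$2q\psi_0-a(\psi_{-1}+\psi_1)=1,\qquad\mu_i\psi_i=a(\psi_{i-1}+\psi_{i+1})\quad(0<|i|\le3bh).$$
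Here $\mu_i=3qb-a^2\mathbf v^T\boldsymbol\xi$ at attachment nodes, and $\mu_i=3qb$ elsewhere. By Lemma 4, this system is mirror symmetric and independent of $\omega$ and $\omega'$. By (5), $\mu_i\ge a(3b-1)$. Induction from the end of the path shows that, for $1\le i\le3bh$, $\psi_i$ is $\psi_{i-1}$ times a factor in $(0,1/b]$. The central equation then gives $0<\psi_0<1$.

The stated identity therefore holds with
$$\Phi(\omega)=\frac a2\sum_{j=1}^m\sqrt{d_j}\sum_{i=1}^h\psi_{3bi}\,\xi_j(\omega_i),$$
and $|\Phi|\le ab\sqrt{C_0b}\,b^{-3b}\le1$.

Suppose two sequences first differ at position $i$. Their responses there differ in some coordinate $j$. This difference is at least $b^{-2b}$, since the two blocks have the same determinant. Later positions change the $j$-th inner sum by at most $4b^{-3b}\psi_{3bi}<b^{-2b}\psi_{3bi}$. The rational coefficients of $\sqrt{d_j}$ are thus different. By linear independence of the $\sqrt{d_j}$, so are the values of $\Phi$. □

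It remains to exclude ties at the other nodes.

**Lemma 7 (No ties)** *Let $\lambda=(q\Delta)^{-n}/q$. For a constant $\kappa_1>0$, there is a set $\mathcal P\subseteq\mathbb B^h$ of at least $2^{\kappa_1n\Delta}+1$ sequences whose values under $\Phi$ lie in an interval of length $\lambda$. For all distinct $\omega,\omega'\in\mathcal P$, the graph $G(\omega,\omega')$ has $\gamma>0$.*

**Proof** Some interval of length $\lambda$ contains at least $2^{hb^2/2000}\lambda/3$ values. This is $2^{\Omega(n\Delta)-O(n\log\Delta)}$, which proves the first claim for large $\Delta_0$.

By (8) and Lemma 6, there is no tie at $z_0^\pm$. Let $U$ be the right side. Its rows of $\mathbf A\boldsymbol\varphi=\mathbf D^{1/2}(\mathbf y_e+\mathbf y_o)$ read $\mathbf A_{UU}\boldsymbol\varphi_U=\mathbf u+\mathbf u'$. The vector $\mathbf u$ comes from the labels, is nonnegative, and has an entry of at least 1. The vector $\mathbf u'$ comes from $\varphi(z_0^\pm)$ and satisfies $\|\mathbf u'\|_\infty\le a\lambda$. Now
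$$\mathbf A_{UU}^{-1}=\sum_{\tau\ge0}(\alpha\mathbf D_{UU}^{-1}\mathbf W_{UU})^\tau(q\mathbf D_{UU})^{-1}.$$
The row sums of this matrix are at most 1. All its entries are at least $(q\Delta)^{-n}$, because $U$ is connected and $\alpha\ge1/q$. Hence $\varphi\ge(q\Delta)^{-n}-a\lambda>0$ on $U$. In the same way, $\varphi<0$ on the left side. Since $\boldsymbol\chi$ is nonnegative and supported in $U$, Equation (8) excludes all ties. □

### 3.5. Random labels

In this subsection, $\alpha$ is any fixed real number in $(0,1)$. The graph is connected, each node has at most $\Delta$ neighbors, and the edge weights lie in $[1,\rho]$ after scaling. The parameters $\Delta$ and $\rho$ are fixed, and we put $\Lambda=\rho\Delta$.

**Definition 4 (Random labels)** *For a fixed $0<\varepsilon\le1/2$, the initial labels are $\varepsilon$-random if they are independent across nodes and, for every node $u$ and all $i\ne j$, the variable $y_i(u)-y_j(u)$ takes no value with probability above $1-\varepsilon$.*

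With two classes, this holds when an arbitrary ground truth is revealed at each node independently with probability $\varepsilon$. With more classes it holds under label noise. For example, it suffices that each node is labeled with probability at most $1/2$ and receives each label with probability at least $\varepsilon/2$.

Fix a node $x$, and let $\mathbf g$ be column $x$ of $(1-\alpha)(\mathbf I-\alpha\mathbf S)^{-1}$. With $\mathbf e_x$ the unit vector at $x$ and $\zeta_u=y_i(u)-y_j(u)$, we have

$$f(x|l_i)-f(x|l_j)=\sum_ug_u\zeta_u,\qquad\mathbf g=\alpha\mathbf S\mathbf g+(1-\alpha)\mathbf e_x. \tag{9}$$

Let $g_{(1)}\ge\dots\ge g_{(n)}>0$ be the sorted entries. Starting from any rank, they decay faster than the reciprocal of the rank.

**Lemma 8 (Relative decay)** *There are $\beta\in(0,1)$ and $C_2$, depending only on $\alpha,\Delta,\rho$, such that $g_{(j)}\le C_2(i/j)^{1/\beta}g_{(i)}$ for all $i\le j$.*

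**Proof** Choose $\beta\in(0,1)$ with $\alpha^\beta\Delta^{1-\beta}<1$. Delete $x$ and the $i$ nodes with the largest entries, and let $U$ be the remaining set. By (9),
$$\mathbf g_U=\alpha\mathbf S_{UU}\mathbf g_U+\mathbf h=\sum_{\tau\ge0}\alpha^\tau(\mathbf S_{UU})^\tau\mathbf h,$$
where $\mathbf h$ is the contribution of the deleted nodes. This vector has at most $2i\Delta$ nonzero entries, and $0\le h_u\le g_u\le g_{(i)}$.

The matrix $\mathbf{WD}^{-1}$ is column stochastic. Thus $\mathbf S^\tau=\mathbf D^{-1/2}(\mathbf{WD}^{-1})^\tau\mathbf D^{1/2}$ has column sums at most $\sqrt\Lambda$. It follows that $(\mathbf S_{UU})^\tau\mathbf h$ has at most $2i\Delta^{\tau+1}$ nonzero entries, whose sum is at most $2i\Delta\sqrt\Lambda\,g_{(i)}$. Subadditivity of the $\beta$-th power and Hölder's inequality give
$$\sum_{u\in U}g_u^\beta\le2i\Delta\Lambda^{\beta/2}g_{(i)}^\beta\sum_{\tau\ge0}(\alpha^\beta\Delta^{1-\beta})^\tau=O\big(i\,g_{(i)}^\beta\big).$$
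The left side is at least $(j-2i)g_{(j)}^\beta$. Adding $2i\,g_{(j)}^\beta\le2i\,g_{(i)}^\beta$ completes the proof. □

For a random variable $X$, let $Q(X,r)$ be the supremum of $\Pr[X\in I]$ over closed intervals $I$ of length $r$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $X_u$ and an absolute constant $C$,
$$Q\Big(\sum_uX_u,r\Big)\le C\Big(\sum_u\big(1-Q(X_u,r)\big)\Big)^{-1/2}.$$

**Lemma 9 (Near ties are rare)** *Let $J=\lceil2\varepsilon^{-1}\ln n\rceil$, $\theta_j=(1-\alpha)(\alpha/(5\Lambda))^j$, and $\theta=\theta_{J+1}$. There is $\eta=\eta(\alpha,\Delta,\rho)>0$ such that, for $\varepsilon$-random labels, $X=\sum_ug_u\zeta_u$ satisfies $\Pr[|X|\le\theta/4]=O(n^{-1-\eta})$.*

**Proof** *Case 1: some entry of $\mathbf g$ is at most $\theta$.* By (9), $g_x\ge1-\alpha$, and $g_u\ge(\alpha/\Lambda)g_w$ for adjacent $u,w$. Follow a path from $x$ to the small entry. For $1\le j\le J$, let $u_j$ be the first node on it with $g_{u_j}\le\theta_j$. Then $g_{u_j}>5\theta_{j+1}$, so these $J$ values decrease by factors greater than 5.

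Consider two different assignments of values in $\{0,\pm1\}$ to $\zeta_{u_1},\dots,\zeta_{u_J}$. If they first differ at $j$, their sums differ by at least $g_{u_j}/2>2\theta$. Given the other variables, at most one assignment yields $|X|\le\theta$. Its probability is at most $(1-\varepsilon)^J\le n^{-2}$.

*Case 2: all entries exceed $\theta$.* Choose $\nu\in(1/2,1-\beta/2)$. Let $R$ be the smallest integer with $(1+\nu+\dots+\nu^{R-1})/2>1$, and write this quantity as $1+\eta$. Then $0<\eta<1$. For $1\le s\le R$, put
$$m_s=\lfloor n^{\nu^{R-s}}/2\rfloor,\qquad r_s=g_{(2m_s)}/2.$$
Let $X_s$ be the part of $X$ with ranks in $(m_s,2m_s]$. For large $n$ these ranges are disjoint. The possible values of each term of $X_s$ are more than $r_s$ apart, so $Q(X_s,r_s)\le C/\sqrt{\varepsilon m_s}$.

For $s\ge2$, Lemma 8 and the inequality $(1-\nu)/\beta>1/2$ give
$$\frac{g_{(m_s)}\sqrt{m_s}}{r_{s-1}}=O\big(m_s^{1/2-(1-\nu)/\beta}\big)=n^{-\Omega(1)}.$$
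Hence $r_s\le r_{s-1}/2$ for large $n$. By Hoeffding's inequality, $|X_s-\mathbb EX_s|\le r_{s-1}/4$ except with probability $\exp(-n^{\Omega(1)})$.

Let $Z_s=X_1+\dots+X_s$, and fix an interval $I$ of length $r_s$. Outside the exceptional event, $Z_s\in I$ forces $Z_{s-1}$ into a fixed interval of length $r_{s-1}$. It also forces $X_s\in I-Z_{s-1}$. By independence,
$$Q(Z_s,r_s)\le Q(Z_{s-1},r_{s-1})\,Q(X_s,r_s)+\exp(-n^{\Omega(1)}).$$
Thus $Q(X,r_R)\le Q(Z_R,r_R)=O(\prod_sm_s^{-1/2})=O(n^{-1-\eta})$. Since $r_R>\theta/2$, the claim follows. □

### 3.6. Theoretical analyses

We can now bound the number of iterations.

**Theorem 1 (Worst-case lower bound)** *For every rational $\alpha\in(0,1)$ there are $\kappa>0$ and $\Delta_0$ with the following property. For all $n\ge\Delta\ge\Delta_0$, there is a connected unweighted graph with at most $n$ nodes, maximum degree at most $\Delta$, two labels, and $\gamma>0$, on which:*

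1. *$T>\kappa n\Delta$;*
2. *at some node, the partial scores put the two labels in the wrong order for every $t$ with $10\log n\le t\le\kappa n\Delta$.*

**Proof** By Lemmas 6 and 7, there are $\omega,\omega'\in\mathcal P$ with $0<\Phi(\omega)-\Phi(\omega')\le\lambda2^{-\kappa_1n\Delta}$. The graph $G(\omega,\omega')$ has no ties. By (8), the difference $\gamma_x=f(x|l_1)-f(x|l_2)$ at $x=z_0^+$ satisfies $0<\gamma_x\le2^{-\kappa_1n\Delta}$.

Put $\tau_0=\lceil10\log n\rceil$ and $\kappa=\kappa_1/(2\log(1/\alpha))$. For large $\Delta_0$ and all $t\le\kappa n\Delta$,

$$\gamma_x<\tfrac12(1-\alpha)\alpha^{t+\tau_0}n^{-9}. \tag{10}$$

Suppose the bounds separate at $x$ in such an iteration. Then $\underline f_t(x|l_1)>\overline f_t(x|l_2)\ge f(x|l_2)$. By (2),
$$\gamma_x>f(x|l_1)-\underline f_t(x|l_1)=(1-\alpha)\sum_{\tau\ge1}\alpha^{t+\tau}\big(p_{t+\tau}(x|l_1)-\underline\sigma^{\,\tau}\underline p_t(l_1)\big).$$
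Every term is nonnegative. Row $x$ shows that $\underline\sigma\le2/\sqrt{6b}\le1/2$. The inequality $\|\mathbf S^t\mathbf y_1\|_2\le\|\mathbf 1\|_2$ shows that $\underline p_t(l_1)\le1$. Since $\mathbf y_1\ge\boldsymbol\chi$, Lemma 5 gives $p_{t+\tau_0}(x|l_1)\ge n^{-9}$. The term $\tau=\tau_0$ alone now contradicts (10). This proves the first claim.

For the second, insert (7) into the tail of (1). The terms containing $\boldsymbol\chi$ telescope, and Lemma 5 gives
$$\begin{aligned}s_t(x|l_1)-s_t(x|l_2)&=\gamma_x-(1-\alpha)\Big(\alpha^{t+1}(\mathbf S^{t+1}\boldsymbol\chi)(x)+\sum_{\tau>t}\alpha^\tau(\mathbf S^\tau\mathbf y_o)(x)\Big)\\&\le\gamma_x-(1-\alpha)\alpha^{t+1}\big(n^{-9}-2^{-t}\sqrt n\big).\end{aligned}$$
For $t\ge10\log n$, the last bracket is at least $n^{-9}/2$. By (10) the difference is negative, although $\gamma_x>0$. □

Taking $\Delta=n$ gives $T=\Omega(n^2)$, for instance at the customary value $\alpha=0.99$.

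**Theorem 2 (Worst-case upper bound)** *Fix a rational $\alpha\in(0,1)$. For each $\Delta\ge2$ and all $n\ge n_0(\Delta)$, every unweighted instance with $n$ nodes, maximum degree at most $\Delta$, and $\gamma>0$ has $T=O(n\Delta\log\Delta)$. If its labeled nodes all have the same degree, then $T=O(n\log\Delta)$ for every $n$. The implied constants depend only on $\alpha$.*

**Proof** Substitute Lemma 2 into Lemma 1, and choose $n_0(\Delta)\ge C(\Delta)$. □

In particular, regular graphs without ties need only $O(n\log n)$ iterations. The extra factor in Theorem 1 comes from the different square roots.

**Theorem 3 (Random labels)** *Fix $\alpha,\Delta,\rho,\varepsilon$. Consider any connected graph with at most $\Delta$ neighbors per node and weight ratio at most $\rho$, with $\varepsilon$-random labels. With probability $1-O(c^2n^{-\eta})$,*
$$\gamma\ge n^{-O(1/\varepsilon)}\qquad\text{and}\qquad T=O(\varepsilon^{-1}\log n).$$
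*The constants in these two bounds depend only on $\alpha,\Delta,\rho$. The bound on $T$ is attained, up to a constant factor, on a path.*

**Proof** Apply Lemma 9 to all $n$ nodes and all pairs of labels. A union bound gives $\gamma>\theta/4=n^{-O(1/\varepsilon)}$ with the stated probability. Lemma 1 then bounds $T$.

On a path with two classes, reveal each node's class with probability $\varepsilon$. A given run of $\lfloor(\ln n)/(4\varepsilon)\rfloor$ nodes is unlabeled with probability at least $n^{-1/2}$. Disjoint runs are independent, so some run is unlabeled with probability tending to 1. At its middle node, both lower bounds remain zero for $\Omega(\varepsilon^{-1}\log n)$ iterations. □

Under these assumptions, the exact labels cost $O(cn\log n)$ arithmetic operations.

### 3.7. Extension

Theorem 1 concerns one particular iteration. We now show that the same graphs are hard for every exact method with limited communication. Give the right side of $G(\omega,\omega')$ to one party and the rest to another. Only the two edges $z_0^+z_1^+$ and $z_0^-z_1^-$ join the parts. Both parties have unlimited computing power.

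**Theorem 4 (All exact methods)** *Every protocol that finds the label of $z_0^+$ for all distinct $\omega,\omega'\in\mathcal P$ exchanges $\Omega(n\Delta)$ bits on some input. The same holds in expectation for randomized protocols that never err.*

**Proof** We use the standard fooling set for comparing two numbers (Kushilevitz & Nisan, 1997). At the cost of one bit, assume that the transcript determines the answer. List $\mathcal P$ as $\omega^1,\omega^2,\dots$ in increasing order of $\Phi$.

By (8) and Lemma 6, every input $(\omega^{2i},\omega^{2i-1})$ has answer $l_1$. Suppose two of these inputs, with indices $i<j$, have the same transcript. Then $(\omega^{2i},\omega^{2j-1})$ has that transcript too, but its answer is $l_2$.

Thus, for each fixed choice of the coins, these $\lfloor|\mathcal P|/2\rfloor$ inputs have different transcripts. Their average length is $\Omega(\log|\mathcal P|)=\Omega(n\Delta)$. Averaging over the coins completes the proof. □

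Consider a method whose iterations each send $O(1)$ words of $L$ bits along every edge and compute $O(1)$ global sums or minima of such words. If it guarantees the exact labels, it needs $\Omega(n\Delta/L)$ iterations, whatever bounds or acceleration it uses. For $\Delta=\Theta(n)$, Theorem 4 is tight, since $O(n^2)$ bits describe the whole graph.

The hard graphs also occur in mutual $k$-NN graphs with Gaussian weights and $k=\Delta$. Represent a node $u$ by its edge-incidence vector, together with a private coordinate of value $\sqrt{k-D_{uu}}$. Squared distances are then $2k-2$ between neighbors and $2k$ between other pairs. Add $k+1$ points very close to the point $\sqrt{k-1}$ on a new axis. Their squared distance from every original point is close to $2k-1$.

The $k$ nearest neighbors of an original point are its graph neighbors and some added points. Those of an added point are the other added points. The mutual $k$-NN graph is therefore the hard graph together with a separate clique, in which we label one point to avoid ties. All Gaussian weights on the hard graph are equal, so $\mathbf S$ is unchanged there for every bandwidth. The proof of Theorem 1 then gives $T=\Omega(kn)$.

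## 4. Conclusions

On unweighted graphs without ties, and for $n$ large relative to $\Delta$, the worst-case number of iterations of exact label propagation lies between $\Omega(n\Delta)$ and $O(n\Delta\log\Delta)$. The lower bound persists up to $\Delta=n$, where it is quadratic. With random initial labels on connected graphs of bounded degree and weight ratio, $O(\log n)$ iterations suffice with high probability, which gives the observation $t\ll n$ a rigorous basis.

The results are asymptotic, and the hard instances come from a counting argument with a large $\Delta_0$. Two questions remain open. The first is to remove the factor $\log\Delta$. The second is to prove a polynomial upper bound when $\Delta$ grows polynomially with $n$; the subspace theorem does not give one, because the threshold $n_0(\Delta)$ is ineffective.

## References

Besicovitch, A. S. On the linear independence of fractional powers of integers. *J. London Math. Soc.*, 15:3–6, 1940.

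Bilu, Y. and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26:495–519, 2006.

Bressan, M., Peserico, E., and Pretto, L. The power of local information in PageRank. arXiv:1604.00202, 2016.

Costello, K., Tao, T., and Vu, V. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 135:395–413, 2006.

Eisenbrand, F., Haeberle, M., and Singer, N. An improved bound on sums of square roots via the subspace theorem. arXiv:2312.02057, 2023.

Fujiwara, Y. and Irie, G. Efficient label propagation. In *ICML*, 2014.

Jung, A. On the complexity of sparse label propagation. arXiv:1804.09597, 2018.

Kushilevitz, E. and Nisan, N. *Communication Complexity*. Cambridge University Press, 1997.

Nguyen, H. H. and Wood, M. M. Local and global universality of random matrix cokernels. arXiv:2210.08526, 2022.

Odlyzko, A. M. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 47:124–133, 1988.

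Peserico, E. and Pretto, L. HITS can converge slowly, but not too slowly, in score and rank. *SIAM J. Discrete Math.*, 26, 2012.

Rogozin, B. A. An estimate for concentration functions. *Theory Probab. Appl.*, 6:94–97, 1961.

Wills, R. S. and Ipsen, I. C. F. Ordinal ranking for Google's PageRank. *SIAM J. Matrix Anal. Appl.*, 30, 2009.

Zhou, D., Bousquet, O., Lal, T. N., Weston, J., and Schölkopf, B. Learning with local and global consistency. In *NIPS*, 2003.
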